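# A short convergence proof for distributed multi-task learning with matrix sparsity regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the main convergence theorem of Zhou, Chen and Pan (2020) for accelerated distributed multi-task learning with smooth losses. We show that the theorem is false as printed, because it lacks a normalization of the squared spectral norm $\sigma$ of the data matrix. We then give a short, self-contained proof of the theorem with its iteration counts multiplied by $\max(1,\sigma)$. For $\sigma\le1$ this is the printed statement, with the same algorithm and constants. For $\sigma>1$ our exponent is optimal for that algorithm up to a factor of two, and rescaling the data reduces the extra factor to $\sqrt\sigma$. The proof applies one inequality at one point per iteration, and bounds the dual error and the duality gap together.

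**Keywords** Distributed learning · Multi-task learning · Acceleration · Duality gap

## 1 Introduction

In distributed multi-task learning (MTL), each task keeps its data on its own machine, and the main cost of training is the number of communication rounds. Zhou et al. (2020) reduced this cost for $\ell_{2,1}$-regularized MTL by adding dual extrapolation to COCOA+ (Ma et al. 2015). Their main result, Theorem 1, asserts an accelerated linear rate for the dual error and the duality gap when the losses are smooth. Its proof uses several auxiliary sequences, four identities relating them, and a theorem of Dünner et al. (2016) that converts dual rates into gap rates.

This paper makes two contributions. (1) We give a short analysis of the same algorithm. Each round minimizes an upper model of the dual objective, and the amount by which the model exceeds the objective at the new iterate controls the duality gap there. If this term is kept, one application of the Cauchy–Schwarz inequality gives both rates, for every constant momentum. (2) We show that the printed theorem cannot be proved in full generality, since it fails on a least-squares problem with nine unit-norm examples. We prove it unchanged for $\sigma\le1$, and with a correction of the right order for $\sigma>1$. The same inequality also repairs their secondary theorem on Lipschitz losses.

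The algorithm is FISTA (Beck and Teboulle 2009) in a data-dependent seminorm, a geometry also used by Ma et al. (2017). The shortest earlier route we know to a result of this kind is the Lyapunov proof for strongly convex FISTA (Chambolle and Pock 2016; Beck 2017, Theorem 10.42; Briceño-Arias 2025), followed by the theorem of Dünner et al. (2016). That route needs the momentum to be at least its tuned value. In the notation below this means $q+\sigma\le1$, which already excludes $\sigma=1$. Smaller momenta were studied by Aujol et al. (2024) under quadratic growth. Li and Wang (2026) treat every constant momentum by passing to a three-sequence scheme, proving a Lyapunov inequality with an error term, and optimizing over two parameters. Our argument needs none of these steps, and no conversion theorem for the gap.

Several ingredients are borrowed. The form of the potential, and the comparison with a point between the iterate and the optimum, are classical (Tseng 2008; Beck and Teboulle 2009). For the method without momentum, Zhang and Zhang (2019) keep a residual at the new iterate in the descent lemma, and the preprint arXiv:2612.26582 bounds the suboptimality by the excess of the model. Our Lemma 2 is a duality-gap version of that idea, which we apply to the accelerated method.

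## 2 Notation and preliminaries

Norms are Euclidean, logarithms are natural, and $[x]_+=\max(x,0)$.

**Definition 1** A function $\phi$ is $\mu$-strongly convex if $\phi-\frac\mu2\|\cdot\|^2$ is convex. It is $(1/\mu)$-smooth if $\phi(z)\le\phi(x)+\langle\nabla\phi(x),z-x\rangle+\frac1{2\mu}\|z-x\|^2$ for all $x,z$.

Besides basic properties of the convex conjugate $\phi^*$, we use two textbook facts (Hiriart-Urruty and Lemaréchal 1993).

- If $\phi$ is convex and $(1/\mu)$-smooth, then $\phi^*$ is $\mu$-strongly convex. Indeed, $\phi$ is the infimum of the quadratics in Definition 1, so $\phi^*-\frac\mu2\|\cdot\|^2$ is a supremum of affine functions.
- The projection $\Pi$ onto a closed convex set $C$ satisfies $\langle x-\Pi x,\,y-\Pi x\rangle\le0$ for all $y\in C$. The gradient of $\frac12\|x-\Pi x\|^2$ is $x-\Pi x$.

## 3 Problem setup

Worker $k\in\{1,\dots,K\}$ holds a data matrix $X^k=[x_1^k,\dots,x_{n_k}^k]\in\mathbb R^{d\times n_k}$ and convex losses $f_{ki}:\mathbb R\to\mathbb R$. Put
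$$n=\sum_kn_k,\qquad A=\operatorname{diag}(X^1,\dots,X^K),\qquad \sigma=\max_{\alpha\ne0}\frac{\|A\alpha\|^2}{\|\alpha\|^2}.$$
Thus $\sigma$ is the $\sigma_{\max}$ of Zhou et al. (2020). We exclude the trivial case $A=0$.

For $w=(w^1,\dots,w^K)\in\mathbb R^{dK}$, let $w_{\mathcal G_j}\in\mathbb R^K$ collect the weights of feature $j$. Given $\lambda>0$ and $\rho\in(0,1)$, the problem is to minimize
$$P(w)=\frac1n\sum_{k,i}f_{ki}(\langle x_i^k,w^k\rangle)+\lambda g(w),\qquad g(w)=\rho\sum_{j=1}^d\|w_{\mathcal G_j}\|+\frac{1-\rho}2\|w\|^2 .$$

### 3.1 Dual problem

The dual problem is to minimize
$$D(\alpha)=h(\alpha)+\lambda g^*\Big(\frac{A\alpha}{\lambda n}\Big),\qquad h(\alpha)=\frac1n\sum_{k,i}f_{ki}^*(-\alpha_i^k).$$
Let $\alpha_\star$ be a minimizer. A dual point $\alpha$ gives the primal point $w(\alpha)=\nabla g^*(A\alpha/(\lambda n))$ and the gap $G(\alpha)=P(w(\alpha))+D(\alpha)$. By weak duality,
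$$G(\alpha)\ge D(\alpha)-D(\alpha_\star).\tag{1}$$
We use the following notation.

- $\eta=(1-\rho)\lambda n^2$ and $Q(\alpha)=\|A\alpha\|^2/(2\eta)$.
- $C=\{y\in\mathbb R^{dK}:\|y_{\mathcal G_j}\|\le\rho\lambda n\text{ for all }j\}$.
- $p(\alpha)$ is the projection of $A\alpha$ onto $C$.

As verified in Appendix A,
$$D(\alpha)=h(\alpha)+\frac1{2\eta}\|A\alpha-p(\alpha)\|^2,\tag{2}$$
$$G(\alpha)=\sup_z\Big\{h(\alpha)-h(z)+\frac1\eta\langle A\alpha-p(\alpha),A(\alpha-z)\rangle\Big\}.\tag{3}$$

## 4 Distributed optimization

Given a reference point $u$, the local objectives of Zhou et al. (2020) add up to
$$
\begin{aligned}
M_u(\alpha)&=h(\alpha)+\lambda g^*\Big(\frac{Au}{\lambda n}\Big)+\frac1n\langle w(u),A(\alpha-u)\rangle+Q(\alpha-u)\\
&=h(\alpha)+\frac1{2\eta}\|A\alpha-p(u)\|^2 .
\end{aligned}\tag{4}
$$
Since $A$ is block diagonal, $M_u$ separates over the workers. As in their analysis, the local problems are solved exactly.

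Let $q=(1-\rho)\lambda\mu n$ if the losses are $(1/\mu)$-smooth. If they are only assumed Lipschitz, let $\mu=q=0$.

**Algorithm 1** (Zhou et al. 2020) Start from $u_1=\alpha_0=0$ and $\theta_0\in(0,1]$. For $t=1,\dots,T$, where $T\ge1$:

1. The workers compute $\alpha_t\in\arg\min M_{u_t}$ in parallel.
2. Let $\theta_t>0$ solve $\theta_t^2=(1-\theta_t)\theta_{t-1}^2+q\theta_t$.
3. Set $u_{t+1}=\alpha_t+\dfrac{(1-\theta_{t-1})\theta_{t-1}}{\theta_t+\theta_{t-1}^2}(\alpha_t-\alpha_{t-1})$.

**Remark 1** For smooth losses the prescribed choice is $\theta_0=\sqrt q\le1$. Every $\theta_t$ then equals $\theta=\sqrt q$. With $\alpha_{-1}=\alpha_0$, the algorithm becomes, for $t\ge0$,
$$u_{t+1}=\alpha_t+\beta(\alpha_t-\alpha_{t-1}),\qquad\alpha_{t+1}=\arg\min M_{u_{t+1}},\qquad\beta=\frac{1-\theta}{1+\theta}.\tag{5}$$
We analyze (5) for every $\theta\in(0,1]$.

## 5 Convergence analysis

The results of this section are proved in Appendix B. Write $\epsilon_D^t=D(\alpha_t)-D(\alpha_\star)$ and
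$$m=q/\sigma .$$
The function $h$ is $(\mu/n)$-strongly convex, and $mQ\le\frac\mu{2n}\|\cdot\|^2$ as quadratic forms. Hence
$$h-mQ\quad\text{and}\quad D-mQ\quad\text{are convex.}\tag{6}$$
The next lemma is the usual proximal gradient inequality with one additional term, $mG(\alpha)$.

**Lemma 2** *If $\alpha$ minimizes $M_u$, then for every $z$,*
$$D(\alpha)+mG(\alpha)+(1+m)Q(\alpha-z)\le D(z)+Q(u-z).\tag{7}$$

(We number the lemmas and theorems to match their counterparts in Zhou et al. 2020.)

### 5.1 Convergence rate for smooth losses

We assume $\epsilon_D^0<\infty$, as otherwise the bounds are vacuous.

**Lemma 3** *Let the losses be $(1/\mu)$-smooth, let $\theta\in(0,1]$, and put $\tau=\min(\theta,m/\theta)$. The iterates (5) satisfy, for all $t\ge1$,*
$$\frac{\epsilon_D^t+mG(\alpha_t)}{1+m}\le\frac{1+\tau^2/m}{(1+\tau)^t(1+m)^t}\,\epsilon_D^0 .\tag{8}$$

Both communication bounds follow from (8).

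**Theorem 1** *Let the losses be $(1/\mu)$-smooth, with $q=(1-\rho)\lambda\mu n\le1$, and put $\bar\sigma=\max(1,\sigma)$. Algorithm 1 with $\theta_0=\sqrt q$ attains $D(\alpha_T)-D(\alpha_\star)\le\epsilon_D$ whenever*
$$T\ge\frac{\bar\sigma}{\sqrt q}\log\Big((1+\sigma)\frac{\epsilon_D^0}{\epsilon_D}\Big),$$
*and attains $G(\alpha_T)\le\epsilon_G$ whenever*
$$T\ge\frac{\bar\sigma}{\sqrt q}\log\Big((1+\sigma)\,\frac{q+\sigma}q\,\frac{\epsilon_D^0}{\epsilon_G}\Big).$$
*If (5) is run with $\theta=\sqrt{q/\bar\sigma}$ instead, both statements hold with $\sqrt{\bar\sigma/q}$ in place of $\bar\sigma/\sqrt q$.*

Theorem 1 of Zhou et al. (2020) consists of the two displayed bounds without the factor $\bar\sigma$. We therefore recover it exactly when $\sigma\le1$. Section 6 shows that the factor cannot be removed in general.

**Remark 2** Every instance can be normalized to $\sigma\le1$. Divide $A$ and $\rho\lambda$ by $\sqrt{\bar\sigma}$, and divide $(1-\rho)\lambda$ by $\bar\sigma$. This leaves $D$, $G$ and $M_u$ unchanged and replaces $q$ by $q/\bar\sigma$, so it amounts to the second choice of $\theta$ in Theorem 1. With the condition number $\kappa=\max_{k,i}\|x_i^k\|^2/(\lambda\mu)$, we have $\sigma/q\le\kappa/(1-\rho)$. For $\sigma\ge1$, the normalized method thus has the $\sqrt\kappa$ dependence that Zhou et al. aimed for.

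### 5.2 Convergence rate for Lipschitz continuous losses

With $m=0$, Lemma 2 and the standard FISTA argument give the following bound.

**Theorem 2** *Let the losses be convex and $L$-Lipschitz. Algorithm 1 with $q=0$ and $\theta_0=1$ satisfies, for all $t\ge1$,*
$$\epsilon_D^t\le\frac{2L^2\sigma}{(1-\rho)\lambda n\,(t+1)^2}.$$

**Remark 3** Theorem 2 of Zhou et al. (2020) states the bound $(4\epsilon_D^0+8L^2\sigma/\eta)/(t+2)^2$, which has $n^2$ where ours has $n$. Its proof uses $\|\alpha_\star\|\le2L$, whereas the Lipschitz condition bounds only the individual coordinates of $\alpha_\star$. Appendix C.2 gives a counterexample to that bound.

## 6 Necessity of the correction

The printed Theorem 1 implies that $\epsilon_D^t$ and $G(\alpha_t)$ are $O(e^{-t\sqrt q})$. The following result, proved in Appendix C.1, rules this out.

**Proposition 1** *Let $q\in(0,1]$, $\theta=\sqrt q$ and $\sigma\ge1$. There is a least-squares instance with these parameters, and with $\|x_i^k\|\le1$, on which Algorithm 1 with $\theta_0=\theta$ satisfies*
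$$G(\alpha_t)\ge\epsilon_D^t\ge(1+\nu)^{-2t}\epsilon_D^0>0\qquad(t\ge0)$$
*with $\nu=\theta/\sigma$. If $\sigma\ge4(1+\theta)/(3+\theta)$, the same holds with $\nu=\theta/2$.*

The first choice gives $\epsilon_D^t\ge e^{-2t\sqrt q/\sigma}\epsilon_D^0$, so the exponent $\sqrt q/\sigma$ in our Theorem 1 is optimal up to a factor of two.

For the second choice, note that $(1+\theta/2)^2<e^\theta$. Both printed bounds therefore fail for every $q$ when $\sigma\ge2$, and for all small $q$ when $\sigma>4/3$. We do not determine whether they hold for $1<\sigma\le4/3$. In that range our iteration counts exceed the printed ones by a factor of at most $4/3$.

**A numerical instance.** Take one task with nine examples $x_i=1$, losses $\frac12(z-1)^2$, $\rho=0.9$ and $\lambda=10/9$. Then $q=1$, $\sigma=9$, and (14) below gives $\epsilon_D^t=0.9^{2t}\epsilon_D^0$. Since $\log20<3$, the printed theorem asserts $\epsilon_D^3\le\epsilon_D^0/2$. In fact $\epsilon_D^3=0.531441\,\epsilon_D^0$.

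**The step that fails.** In Appendix B.1 of Zhou et al. (2020), substituting their identity (26) produces the term $\frac{\mu\theta_t}{2n}\|A(\alpha_\star-u_t)\|^2$ with a plus sign. It is written with a minus sign and later discarded. This affects their proof for every $\sigma$, including $\sigma\le1$.

## 7 Conclusion

Keeping the duality gap in the proximal gradient inequality gives a short analysis of accelerated distributed MTL. It proves the main theorem of Zhou et al. (2020) with its printed constants for normalized data, and gives the correct dependence on the scale of the data otherwise.

## Appendix A: Dual problem

Maximizing over one group at a time gives
$$g^*(\xi)=\sum_j\sup_{r\ge0}\Big\{(\|\xi_{\mathcal G_j}\|-\rho)r-\frac{1-\rho}2r^2\Big\}=\sum_j\frac{[\|\xi_{\mathcal G_j}\|-\rho]_+^2}{2(1-\rho)} .$$
Hence $\lambda g^*(y/(\lambda n))=\operatorname{dist}(y,C)^2/(2\eta)$, which is (2). Differentiating gives $w(\alpha)/n=(A\alpha-p(\alpha))/\eta$. Completing the square then gives the second line of (4).

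For $w=w(\alpha)$, the Fenchel–Young equality and $f_{ki}^{**}=f_{ki}$ give
$$\lambda g(w)+\lambda g^*\Big(\frac{A\alpha}{\lambda n}\Big)=\frac1n\langle w,A\alpha\rangle,\qquad\frac1n\sum_{k,i}f_{ki}(\langle x_i^k,w^k\rangle)=\sup_z\Big\{-\frac1n\langle w,Az\rangle-h(z)\Big\}.$$
Adding these two identities and $h(\alpha)$ gives (3).

## Appendix B: Convergence analysis

### B.1 Proof of Lemma 2

For $z\in\operatorname{dom}h$, put $\Delta=p(z)-p(u)$. By (2) and (4),
$$2\eta\,(M_u(z)-D(z))=\|\Delta\|^2+2\langle Az-p(z),\Delta\rangle .$$
The projection inequality gives $\langle Az-p(z),\Delta\rangle\ge0\ge\langle Au-p(u),\Delta\rangle$. The right side is therefore at least $\|\Delta\|^2$, and at most $\|\Delta\|^2+2\langle A(z-u)-\Delta,\Delta\rangle\le\|A(z-u)\|^2$. Thus
$$\frac{\|p(z)-p(u)\|^2}{2\eta}\le M_u(z)-D(z)\le Q(u-z).\tag{9}$$

Since $\alpha$ minimizes $M_u$, the vector $A^\top(p(u)-A\alpha)/\eta$ is a subgradient of $h$ at $\alpha$. By (6), for all $z$,
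$$h(\alpha)-h(z)\le\frac1\eta\langle p(u)-A\alpha,A(\alpha-z)\rangle-mQ(\alpha-z).\tag{10}$$
Inserting (10) into (3), and using the left inequality of (9) at $\alpha$, we obtain
$$mG(\alpha)\le\sup_z\Big\{\frac m\eta\langle p(u)-p(\alpha),A(\alpha-z)\rangle-m^2Q(\alpha-z)\Big\}\le\frac{\|p(u)-p(\alpha)\|^2}{2\eta}\le M_u(\alpha)-D(\alpha).$$
Inserting (10) into (4), and using the right inequality of (9), we obtain
$$M_u(\alpha)+(1+m)Q(\alpha-z)\le M_u(z)\le D(z)+Q(u-z).$$
The last two displays add up to (7). For $z\notin\operatorname{dom}h$ there is nothing to prove. □

### B.2 Convergence analysis for smooth losses

#### B.2.1 Proof of Lemma 3

Put $s=1/(1+\tau)$ and $c=\beta/s$, and define
$$\delta_t=\alpha_t-\alpha_\star,\qquad v_t=\delta_t-s\delta_{t-1},\qquad E_t=\epsilon_D^t+Q(v_t).$$
Fix $t\ge0$. We apply (7) at the point $z=\alpha_\star+s\delta_t$, for which (5) gives
$$\alpha_{t+1}-z=v_{t+1},\qquad u_{t+1}-z=c\,v_t+(1-c)(1-s)\delta_t .$$

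First we check that
$$\frac{c^2}s+\frac{(1-c)^2}\theta=\beta^2(1+\tau)^3+\frac{(1-\beta(1+\tau))^2}\theta\le1 .$$
The middle expression is convex in $\tau\in[0,\theta]$. At $\tau=0$ it equals $1$, because $(1-\beta)/\theta=1+\beta$. At $\tau=\theta$ it equals $1-\theta^2+\theta^3\le1$.

The Cauchy–Schwarz inequality now yields
$$Q(u_{t+1}-z)\le sQ(v_t)+\theta(1-s)^2Q(\delta_t),\tag{11}$$
and the convexity of $D-mQ$ yields
$$D(z)-D(\alpha_\star)\le s\,\epsilon_D^t-ms(1-s)Q(\delta_t).\tag{12}$$
Since $\theta(1-s)=\theta\tau s\le ms$, the right sides of (11) and (12) add up to at most $sE_t$. Hence (7) gives
$$\epsilon_D^{t+1}+mG(\alpha_{t+1})+(1+m)Q(v_{t+1})\le sE_t.\tag{13}$$

By (1), the left side of (13) is at least $(1+m)E_{t+1}$. Therefore $E_t\le r^tE_0$ with $r=s/(1+m)$. Using (13) once more, the left side of (8) is at most $rE_{t-1}\le r^tE_0$.

Finally, $v_0=(1-s)\delta_0$ with $0\le1-s\le\tau$, and $mQ(\delta_0)\le\epsilon_D^0$ by (6) and the optimality of $\alpha_\star$. So $E_0\le(1+\tau^2/m)\epsilon_D^0$. □

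#### B.2.2 Proof of Theorem 1

For $\theta=\sqrt q$ we have $\tau=\sqrt q/\bar\sigma$. For $\theta=\sqrt{q/\bar\sigma}$ we have $\tau=\sqrt{q/\bar\sigma}$. In both cases $\tau^2/m\le q/m=\sigma$. Also $\tau\le1$ and $m\ge\theta\tau\ge\tau^2$, so
$$(1+\tau)(1+m)\ge1+\tau+\tau^2\ge e^\tau .$$
The right side of (8) is therefore at most $(1+\sigma)e^{-\tau t}\epsilon_D^0$. Its left side is at least $\epsilon_D^t$ by (1). It is also at least $\frac m{1+m}G(\alpha_t)=\frac q{q+\sigma}G(\alpha_t)$. Solving for $t$ gives all the stated bounds. □

### B.3 Convergence analysis for Lipschitz continuous losses: Proof of Theorem 2

We follow Beck and Teboulle (2009) and Tseng (2008). Here $1-\theta_t=\theta_t^2/\theta_{t-1}^2$, and the extrapolation coefficient equals $\theta_t(1-\theta_{t-1})/\theta_{t-1}$.

For $t\ge1$, let $v_t=\delta_t-(1-\theta_{t-1})\delta_{t-1}$, and define $\delta_t$ and $E_t$ as before. The point $z=\alpha_\star+(1-\theta_t)\delta_t$ satisfies
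$$\alpha_{t+1}-z=v_{t+1},\qquad u_{t+1}-z=(\theta_t/\theta_{t-1})v_t .$$
Lemma 2 with $m=0$ and the convexity of $D$ give $E_{t+1}\le(\theta_t/\theta_{t-1})^2E_t$. In the first round, the choice $z=\alpha_\star$ gives $E_1\le Q(\alpha_\star)$. Hence $\epsilon_D^t\le\theta_{t-1}^2Q(\alpha_\star)$.

From $\theta_{t-1}^{-2}=\theta_t^{-2}-\theta_t^{-1}\le(\theta_t^{-1}-\frac12)^2$ we get $\theta_{t-1}\le2/(t+1)$. Each $f_{ki}^*$ is infinite outside $[-L,L]$, so $Q(\alpha_\star)\le\sigma nL^2/(2\eta)$. Combining these bounds proves the theorem. □

## Appendix C: More details on the counterexamples

### C.1 Proof of Proposition 1

Take $K=d=1$ and an integer $n\ge\sigma$. Let every example be $x_i=\sqrt{\sigma/n}$, with loss $\frac12(z-1)^2$, so that $\mu=1$. Set $\lambda=1+q/n$ and $\rho=1/\lambda$. This instance has the prescribed $q$ and $\sigma$, and
$$C=[-n,n],\qquad h(\alpha)=\frac1{2n}\|\alpha-\mathbf 1\|^2-\frac12 .$$
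Since $A\mathbf 1\in C$, we have $\alpha_\star=\mathbf 1$.

Each $M_u$ is strictly convex and invariant under permutations of the coordinates. Hence $\alpha_t=(1-b_t)\mathbf 1$ for scalars $b_t$, with $b_{-1}=b_0=1$. Put $\bar b_t=b_t+\beta(b_t-b_{t-1})$. If $\bar b_t\in[0,1]$, then $Au_{t+1}\in C$ and
$$M_{u_{t+1}}((1-b)\mathbf 1)=\frac{b^2-1}2+\frac{(b-\bar b_t)^2}{2m},\qquad\text{so}\qquad b_{t+1}=\frac{\bar b_t}{1+m}.\tag{14}$$

Both choices of $\nu$ satisfy
$$\nu\,(1-\beta(1+\nu))\ge m,\qquad\text{equivalently}\qquad(1+\nu)(1-\beta\nu)\ge1+m.\tag{15}$$
For $\nu=\theta/\sigma\le\theta$, the first expression is at least $\nu\theta=m$. For $\nu=\theta/2$, it equals $\theta^2(3+\theta)/(4(1+\theta))$, which is at least $m$ under the stated condition on $\sigma$.

We show by induction that $0<b_t\le b_{t-1}\le\min\{1,(1+\nu)b_t\}$. This holds at $t=0$. If it holds at $t$, then $0<(1-\beta\nu)b_t\le\bar b_t\le b_t\le1$. By (14) and (15), $b_t/(1+\nu)\le b_{t+1}\le b_t$, which completes the induction.

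Consequently $\epsilon_D^t=b_t^2/2\ge(1+\nu)^{-2t}\epsilon_D^0$. The bound on the gap follows from (1). □

The primal optimum of this instance is zero, but the failure does not depend on that. Take $d=2$ and $n\ge\sigma+1$, and keep the formulas for $\lambda$ and $\rho$. Use $n-1$ examples $(\sqrt{\sigma/(n-1)},0)$ with label $1$, and one example $(0,1)$ with label $2n$. The second optimal weight is then positive. The problem splits over the two features, and the first $n-1$ dual coordinates still obey the recurrence in (14). Hence $\epsilon_D^t\ge\frac{n-1}{2n}(1+\nu)^{-2t}$.

### C.2 The printed bound for Lipschitz losses

Take $K=n=16$, $d=1$, $A=I$, the hinge loss $[1-z]_+$, $\lambda=17/64$ and $\rho=16/17$. Then $L=\sigma=1$ and $\eta=4$. The set $C$ is the ball of radius $4$, which contains $\operatorname{dom}h=[0,1]^{16}$. On this cube $D(\alpha)=-\frac1{16}\sum_i\alpha_i$, so $\epsilon_D^0=1$.

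The first iterate is $\frac14\mathbf 1$, and thus $\epsilon_D^1=3/4$. The bound quoted in Remark 3 equals $2/3$ at $t=1$.

## References

Aujol, J.-F., Dossal, C., Labarrière, H., & Rondepierre, A. (2024). Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930.

Beck, A. (2017). *First-order methods in optimization*. Philadelphia: SIAM.

Beck, A., & Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, *2*(1), 183–202.

Briceño-Arias, L. M. (2025). Lyapunov analysis for FISTA under strong convexity. arXiv:2506.11785.

Chambolle, A., & Pock, T. (2016). An introduction to continuous optimization for imaging. *Acta Numerica*, *25*, 161–319.

Dünner, C., Forte, S., Takáč, M., & Jaggi, M. (2016). Primal–dual rates and certificates. In *Proceedings of ICML*.

*Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality* (2026). arXiv:2612.26582.

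Hiriart-Urruty, J.-B., & Lemaréchal, C. (1993). *Convex analysis and minimization algorithms I, II*. Berlin: Springer.

Li, H., & Wang, X. (2026). Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205.

Ma, C., Jaggi, M., Curtis, F. E., Srebro, N., & Takáč, M. (2017). An accelerated communication-efficient primal–dual optimization framework for structured machine learning. arXiv:1711.05305.

Ma, C., Smith, V., Jaggi, M., Jordan, M. I., Richtárik, P., & Takáč, M. (2015). Adding vs. averaging in distributed primal–dual optimization. In *Proceedings of ICML*.

Tseng, P. (2008). On accelerated proximal gradient methods for convex–concave optimization. Manuscript, University of Washington.

Zhang, X., & Zhang, H. (2019). A new exact worst-case linear convergence rate of the proximal gradient method. arXiv:1902.09181.

Zhou, Q., Chen, Y., & Pan, S. J. (2020). Communication-efficient distributed multi-task learning with matrix sparsity regularization. *Machine Learning*, *109*, 569–601.
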